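\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{Rare Sprague--Grundy values in some $i$\textsc{-Mark} games\\ with two odd divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\SG}{SG}
\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathcal P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
In Sopena's game $\imark(\{1\},D)$, a move removes one token from a pile, or divides the pile size by an element of $D$ when the quotient is an integer. Friman and Nivasch showed that the Sprague--Grundy value $2$ occurs only logarithmically often when $D$ consists of one odd number, whereas it occurs with bounded gaps when $D=\{2,3\}$.

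We ask how often it occurs when $D=\{p,q\}$ consists of two odd numbers. For all odd $p<q<2p$, for example $3$ and $5$, we find a third kind of behavior. At least $N^{1-o(1)}$ of the positions up to $N$ have value $2$, but at most $N/(\log N)^{1/2-o(1)}$ have value $2$ or $3$. Hence, in these games the Sprague--Grundy sequence alternates between $0$ and $1$ outside a set of density zero, the value $2$ has unbounded gaps, and the sequence is not automatic in any base.
\end{abstract}

\section{Introduction}

Sopena~\cite{sopena} defined the impartial game $\imark(S,D)$, whose positions are the nonnegative integers. From $n>0$ one may move to $n-s$ if $s\in S$ and $s\le n$, or to $n/d$ if $d\in D$ divides $n$. All elements of $D$ are larger than $1$, and a player who cannot move loses. In this paper $S=\{1\}$.

\subsection{Background on impartial games}

The positions reachable from $n$ in one move are its \emph{options}. The \emph{Sprague--Grundy value} $\SG(n)$ is the least nonnegative integer that is not the value of an option of $n$. The positions of value $0$, called \emph{$P$-positions}, are those lost by the player about to move.

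A position never has the same value as one of its options. Thus $\SG$ is a proper coloring of the game graph, namely the greedy one, and every odd cycle contains a value larger than $1$.

\subsection{Previous results on $i$-Mark}

Sopena~\cite{sopena} and Friman and Nivasch~\cite{fn} solved many games with one divisor. In particular, by \cite[Theorem~1]{fn}, if $d$ is odd then only $\Theta(\log N)$ positions up to $N$ have value $2$ in $\imark(\{1\},\{d\})$, and the values $0$ and $1$ alternate between them. For some related one-divisor games with rounding, Kupin~\cite{kupin} proved that the SG sequence is \emph{automatic}, that is, computed by a finite automaton from the digits of $n$.

Less is known about two divisors. Friman and Nivasch proved that each of the values $0,1,2$ occurs with bounded gaps in $\imark(\{1\},\{2,3\})$, and observed the same for $3$ experimentally. Nivasch and Rubinstein~\cite{nr} later gave a polynomial-time algorithm for the SG function of every game $\imark(\{1\},\{p,q\})$. As they point out, their method does not describe the patterns in the sequence.

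\subsection{Our contributions}

The examples $D=\{d\}$ and $D=\{2,3\}$ differ both in the number of divisors and in their parity. An even divisor $e$ is enough to make large values common, because $m,m+1,em,em+1,\ldots,em+e$ lie on an odd cycle for every $m\ge2$. With $D=\{3,5\}$ there is no such obstruction: odd cycles of any given length occur only among small positions. This suggests a question that does not seem to have been raised. \emph{With two odd divisors, does the SG sequence settle down to the values $0$ and $1$?}

Let $p,q$ be odd with $p<q<2p$. We show that it does, but very slowly. The number of positions up to $N$ with value larger than $1$ is at most
\[
\frac{N(\log\log N)^{C}}{\sqrt{\log N}}
\]
for large $N$, where $C$ depends on $p,q$. See Section~\ref{sec_upper}. This explains a feature of \cite[Table~2]{nr}, which lists values near $10^{18}$ for six games: the row for $\{3,5\}$ is the only one that contains just zeros and ones.

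Our second contribution is that, for the same games, at least $N^{1-o(1)}$ positions up to $N$ have value $2$. The two bounds together imply that the SG sequence is not automatic in any base. See Section~\ref{sec_lower}.

The idea is as follows. Locally, the $P$-positions tend to be all even or all odd, and the parity near $n$ is inherited either from near $n/p$ or from near $n/q$. This resembles the one-dimensional voter model, in which the density of disagreements at time $t$ has order $t^{-1/2}$~\cite{bg}. Here $t$ is $\log_p n$. In Section~\ref{sec_wall} we show that a single wall between the two parities stays sharp, and moves like a martingale with a constant drift. In Section~\ref{sec_seed} we show that wide regions of one parity keep appearing.

The approach through a single wall is modeled on work on voter models by Cox and Durrett~\cite{cd} and Swart~\cite{swart}. Their theorems do not apply here, since all our walls are driven by the digits of one number. In place of independence we use theorems of Furstenberg and of Baker and W\"ustholz. The array of windows around the points $n/(p^aq^j)$, and the use of a $P$-position $m$ to determine the outcome of $dm+1$, both appear in~\cite{nr}.

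\section{Preliminaries}

From now on $p,q$ are odd, $3\le p<q<2p$, and $\PP$ is the set of $P$-positions of $\imark(\{1\},\{p,q\})$. The letter $d$ stands for $p$ or $q$, and $\delta=1/(p-1)$. Constants depend only on $p,q$ unless stated otherwise, and $C$ may change from line to line. We write $\|\cdot\|$ for the distance to the nearest integer.

Since $q/p<3$, the numbers $p,q$ are multiplicatively independent. We use the following two results.
\begin{itemize}
\item (Furstenberg~\cite{furstenberg}.) An infinite closed subset of $\R/\Z$ that is mapped into itself by two multiplicatively independent integers larger than $1$ is all of $\R/\Z$.
\item (Baker and W\"ustholz~\cite{bw}.) Let $H,B\ge3$. Let $\beta$ be a positive rational with numerator and denominator at most $H$, and let $a,j\in[-B,B]$ be integers. If $\beta p^aq^j\ne1$, then
\begin{equation}\label{baker}
|\beta p^aq^j-1|\ge\exp(-C\log H\log B).
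\end{equation}
\end{itemize}

\subsection{Sites and colors}

A \emph{site} is a number $w=p^aq^j$ with $a,j\in\Z$. Its \emph{row} is $j$ and its \emph{time} is $\lfloor\log_pw\rfloor$. Each row has exactly one site of each time. The \emph{parents} of $w$ are $w/p$, which is one time step earlier in the same row, and $w/q$, which is one or two steps earlier in the preceding row. The \emph{color} of an integer $n$ at $w$ is the parity of $n+a+j$. The color opposite to $c$ is $\bar c$.

A \emph{configuration} assigns to each site a set $P_w\subset\Z$, unbounded in both directions, whose consecutive elements differ by $2$, $3$ or $4$. If $m\in P_{w/d}$ has color $c$, we call $dm$ a \emph{$d$-mark for $c$} at $w$. Note that $dm\pm1$ have color $c$ at $w$. The configuration \emph{obeys the rule} at $w$ if
\[
n\in P_w\iff n-1\notin P_w\text{ and $n$ is not a mark}.
\]
Equivalently, \emph{$n\in P_w$ if and only if the last mark not exceeding $n$ is a mark for the color of $n$.} No three consecutive integers are marks, so the rule always produces differences $2$, $3$ or $4$.

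The \emph{true configuration} has $P_w=\PP$ for all $w$. It obeys the rule on the positive integers, and we only inspect it far from $0$.

Given a real $x$, we look at each site $w$ near the point $xw$. For an interval $I$, the \emph{window} of $w$ on $I$ is the set of integers in $wI+[-6,0]$. The site is \emph{$c$-pure on $I$} if, within this window, $P_w$ consists exactly of the integers of color $c$. A configuration $P$ \emph{$c$-dominates} $P'$ at $w$ on $I$ if, within the window, $P_w$ contains the elements of $P'_w$ of color $c$, and $P'_w$ contains the elements of $P_w$ of color $\bar c$.

\begin{lemma}\label{mono}
Suppose $P$ and $P'$ obey the rule at $w$. If $P$ $c$-dominates $P'$ on $I$ at both parents of $w$, then it does so at $w$. In particular, if both parents are $c$-pure on $I$, then so is $w$.
\end{lemma}
\begin{proof}
Let $x\in I$ and $n\in[xw-6,xw]$. In both configurations the last mark not exceeding $n$ is larger than $n-4p\ge xw-6p$. All marks in $[xw-6p,xw]$ come from the windows of the parents. In this range, passing from $P'$ to $P$ can only add marks for $c$ and remove marks for $\bar c$.
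\end{proof}

A \emph{$t$-atom} is an interval $[ip^{-t},(i+1)p^{-t})$ with $i\in\Z$. A row is \emph{$c$-pure on a $t$-atom} if its sites of times $t-1$ and $t$ are. Probabilities refer to a uniformly random $x$, and martingales refer to the filtration by atoms.

\subsection{Chains}

Call $pm+1,pm+3,\ldots,pm+2p-1$ the \emph{successors} of $m$, and call $m$ \emph{full} if none of them is divisible by $q$. A \emph{chain} is an infinite sequence $m_0,m_1,\ldots$ of full integers, each a successor of the previous one. Its \emph{limit} $y=\lim m_a/p^a$ satisfies
\begin{equation}\label{chain}
\delta\le p^ay-m_a\le2+\delta.
\end{equation}
If $m_0\in P_w$ and the rule holds at $pw,p^2w,\ldots$, then $m_a\in P_{p^aw}$ for all $a$, and all these elements have the same color.

\begin{lemma}\label{full}
Every full integer starts a chain, and if $p\ge5$ it starts one with an irrational limit. The full elements of $\PP$ form an infinite set with bounded gaps.
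\end{lemma}
\begin{proof}
Let $\Delta=q-p$. Then $m$ is full if and only if $pm$ is congruent to one of $1,3,\ldots,2\Delta-1$ modulo $q$.

The successors of the successors of $m$ form a progression of $p^2$ terms with difference $2$. Hence $m$ has at least $p-\lceil p^2/q\rceil=\lfloor p\Delta/q\rfloor$ full successors. This number is at least $1$, and it is at least $2$ if $\Delta\ge4$. If $\Delta=2$ and $p\ge5$, the full residues are $(q-1)/2$ and $(q-3)/2$. The successors of the first miss only the residues $0,-2$, so they include both full residues. The successors of the second miss only $0,2$, so they include the first. Thus for $p\ge5$ every full integer starts uncountably many chains. At most two of them share a limit, so some limit is irrational.

Finally, let $g=\gcd(p,q)$. The solutions of $pm\equiv\Delta+g\pmod q$ form a class modulo $q/g$. For each of them $p(m+1)\equiv g$, so both $m$ and $m+1$ are full, and $q\nmid m+1$. Since $p\nmid q/g$, one of any two consecutive solutions also has $p\nmid m+1$. Then $m$ is the only option of $m+1$, so one of them is in $\PP$.
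\end{proof}

\section{Analysis of a single wall}\label{sec_wall}

Let $u$ be a site. The \emph{wall} with \emph{corner} $u$, \emph{lower color} $c$ and \emph{upper color} $\bar c$ is the following configuration. At $w=up^aq^j$, the set $P_w$ consists of all integers of color $c$ if $j<0$, and of all integers of color $\bar c$ if $j\ge0>a$. In the quadrant $a,j\ge0$ it is given by the rule.

The wall is \emph{active at time $t$} if $u$ has time at most $t+1$. It then obeys the rule at all sites later than $t$. It is \emph{fresh at time $t$} if $u$ has time exactly $t+1$.

\subsection{Walls stay sharp}

Write $c_p=c$ and $c_q=\bar c$.

\begin{lemma}\label{sharp}
In a wall, let $m<m'$ be consecutive elements of $P_{w/d}$, where $m$ has color $c_d$. Then $P_w$ contains every integer of color $c_d$ in $[dm-1,dm')$.
\end{lemma}
\begin{proof}
Let $\rho_w(x)$ be the color of the last element of $P_w$ not exceeding $xw$. The claim for the pair $(w,d)$ implies
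\begin{equation}\label{spread}
\rho_{w/d}(x)=c_d\ \text{ and }\ |x'-x|\le1/w\quad\Longrightarrow\quad\rho_w(x')=c_d.
\end{equation}
The claim is immediate outside the quadrant. Inside it we use induction. Let $e$ be the divisor other than $d$, and let $z=w/(pq)$.

We first show that all marks in $[dm,dm')$ are for $c_d$. The only $d$-mark there is $dm$. Suppose $ek$ is an $e$-mark for $c_e$ in this range, and let $x=ek/w$. Then $\rho_{w/e}(x)=c_e$. By (\ref{spread}) for $(w/e,d)$ we get $\rho_z(x)=c_e$, and then (\ref{spread}) for $(w/d,e)$ gives $\rho_{w/d}(x)=c_e$. This contradicts $xw/d\in[m,m')$. So the claim holds on $[dm,dm')$.

It remains to show that $dm-1\in P_w$. If the element of $P_{w/d}$ before $m$ has color $c_d$, we apply the previous paragraph to it. Otherwise that element is $m-3$, the site $w/d$ is in the quadrant, and $m-1$ is a mark for $c_d$ there. It is not a $d$-mark, since the claim for $(w/d,d)$ would then put $m-2$ in $P_{w/d}$. Hence $m-1=ek$, where $k\in P_z$ has color $c_d$. The claim for $(w/e,d)$ gives $dk-1\in P_{w/e}$. Therefore
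\[
e(dk-1)=dm-d-e
\]
is a mark for $c_d$ at $w$. Since $e<2d$, it comes after $d(m-3)$. A later $e$-mark for $c_e$ is at least $e(dk+2)>dm$. So the last mark before $dm$ is for $c_d$, as desired.
\end{proof}

By (\ref{spread}), the set of sites with $\rho_w(x)=c$ is closed under multiplication by $p$ and under division by $q$. So at time $t$ it consists of the rows up to some row $J_t(x)$. Moreover, for integers $k\ge0$,
\begin{equation}\label{lip}
J_t(x)\le J_{t+1}(x)\le J_t(x)+1,\qquad |J_t(x)-J_t(x')|\le k+3\ \text{ if }|x-x'|\le p^{k-t}.
\end{equation}
The first statement follows from the closure properties. For the second, (\ref{spread}) gives $J_{s+1}(x')\ge J_s(x)$ with $s=t-k-2$, and we then apply the first statement.

By (\ref{lip}) and Lemma~\ref{sharp}, there is a constant $r$ with the following property. Let $I$ be an interval of length at most $p^{6-t}$, and let $x\in I$. Then the sites of times $t-1$ and $t$ are $c$-pure on $I$ in all rows up to $J_t(x)-r$, and $\bar c$-pure on $I$ in all rows from $J_t(x)+r$ on.

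This allows us to \emph{restart} an active wall on $I$ at time $t$. Take the two walls with the same lower color that are fresh at time $t$ and have their corners in rows $J_t(x)\pm r$. By Lemma~\ref{mono}, their positions satisfy
\begin{equation}\label{restart}
J_s^-\le J_s\le J_s^+\quad\text{on $I$, for all }s\ge t.
\end{equation}

\subsection{The motion of a wall}

Let $F_T(y)$ denote $J_T(y)$ for the wall with corner $1$ and lower color $0$. In its quadrant, translating each $P_w$ by $pqw$ gives the wall with the colors exchanged. Hence $F_T$ has period $2pq$. Also, every wall whose corner $u$ has row $j$ and time $t$ satisfies
\begin{equation}\label{standard}
J_{t+T}(x)=j+F_T(xu+\varepsilon pq)+O(1)\qquad(T\ge0),
\end{equation}
where $\varepsilon\in\{0,1\}$ depends on the wall.

\begin{lemma}\label{drift}
There are constants $v,b>0$ such that the following holds. For every wall and every time $t\ge0$ at which it is active, there is a function $X_t$, constant on $t$-atoms, such that $|X_t-J_t|\le b$, $|X_{t+1}-X_t|\le b$, and $X_t-vt$ is a martingale.
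\end{lemma}
\begin{proof}
Let $f_T$ be the mean of $F_T$ over a period. We claim that the mean of $F_T$ over any interval $Y$ of length at least $1$ is $f_T+O(1)$. Fix $T_0$, and let $M$ be the supremum of the absolute error over all such $Y$ and all $0\le T\le T_0$. By (\ref{lip}), $M$ is finite. It suffices to consider $|Y|\le2$ and $T\ge4$. Restart on $Y$ at time $3$. Each of the two new corners $u$ has $|uY|\ge p^4>4pq$. So $uY$ consists of complete periods and one more interval, whose length is between $1$ and $\frac34|uY|$. By (\ref{lip})--(\ref{standard}) we get $M\le\frac34M+O(1)$, which proves the claim.

Restarting on each $T$-atom now gives $f_{T+T'}=f_T+f_{T'}+O(1)$, so $f_T=vT+O(1)$ for some $v$. In the same way, for any wall active at time $t$ and any $t$-atom $I$,
\[
\E[J_s-vs\mid I]=J_t(x)-vt+O(1)\qquad(x\in I,\ s\ge t).
\]
Let $s\to\infty$ along a subsequence on which the left side converges for every atom. The limits define the martingale $X_t-vt$.

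To prove $v>0$, it suffices to show that $F_T(y)\to\infty$ for almost all $y$. If $F_T(y)$ is bounded, then at all late times some row $j$ has $\rho=\bar c$ while row $j-1$ has $\rho=c$. For almost all $y$, the numbers $p^aq^jy$ with $a$ of either given parity are dense modulo $2pq$. So there is a late site $w$ in row $j$ such that $\lfloor yw\rfloor=G+1$, where $2pq\mid G$ and $G/q$ has color $c$ at $w/q$. Lemma~\ref{sharp} gives $G/q\in P_{w/q}$. Hence $G+1\in P_w$ and $\rho_w(y)=c$, a contradiction.
\end{proof}

The speed $v$ does not depend on the colors, so \emph{the signed distance $X'_t-X_t$ between any two active walls is a martingale}. Furthermore, by Azuma's inequality there is a constant $\gamma>0$ such that
\begin{equation}\label{azuma}
\bigl|\{y\in[0,2pq):|F_k(y)-vk|>vk/200\}\bigr|=O(e^{-\gamma k}).
\end{equation}

There is also a point $y^*$ at which the wall never moves, meaning that $F_T(y^*)=-1$ for all $T$. Indeed, $P_{1/p}$ is a whole parity class, so it contains a full integer. Let $y^*/p$ be the limit of a chain that starts there. By (\ref{chain}), $\rho_w(y^*)=\bar c$ throughout row $0$.

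\subsection{Separating walls}

We must rule out that two walls move in lockstep. Given a large integer $T$, let $k=\lceil(4/\gamma)\log T\rceil$. Two walls are \emph{$T$-generic} on a $t$-atom if
\[
\|hw'/w\|\ge p^{-T/2}\qquad(1\le h\le p^k)
\]
whenever $w,w'$ are sites of equal times whose rows are within $2T$ of $X_t$ and $X'_t$, in either order.

For large $T$, two walls are $T$-generic whenever
\begin{equation}\label{generic}
5T\le|X'_t-X_t|\le e^{2\sqrt T}.
\end{equation}
Indeed, here $w'/w=p^aq^j$ with $|j|\ge T$. By multiplicative independence, its numerator or denominator is exponentially large in $|j|$. It also lies between $1/p$ and $p$, so $hw'/w$ is not an integer. Then (\ref{baker}) gives $\|hw'/w\|\ge\exp(-O(k\sqrt T))$.

\begin{lemma}\label{steer}
Let $T$ be large. Suppose that at most four walls are active at time $t$ and pairwise $T$-generic on a $t$-atom $I$, and let $W$ be one of them. Then all but a fraction $1/T$ of the $(t+T)$-atoms in $I$ contain a $(t+T+k)$-atom on which $X_{t+T+k}-X_{t+T}$ is within $vk/50$ of $0$ for $W$, and within $vk/50$ of $vk$ for each of the other walls.
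\end{lemma}
\begin{proof}
On each $(t+T)$-atom $I'\subset I$, restart all the walls at time $t+T+3$. Let $u$ be the corner of the upper bound for $W$. Since $|uI'|>2pq$, we can choose $x^*\in I'$ for which the argument in (\ref{standard}) is $y^*$ modulo $2pq$. At $x^*$, the wall $W$ moves by $O(1)$.

Let $Z=\{y:|F_k(y)-vk|>vk/100\}+pq\Z$. The $(t+T+k)$-atom containing $x^*$ is as required, unless $x^*u'\in Z$ for some corner $u'$ used to restart another wall.

As $I'$ varies there are $O(T^2)$ possible pairs $(u,u')$. Fix one, and let $\lambda=u'/u$. The points $x^*$ that use $u$ lie in $I\cap(y^*+pq\Z)/u$. So the numbers $x^*u'/(pq)$ lie in a progression with difference $\lambda$ and $\Theta(p^T)$ terms. By Dirichlet's theorem there are coprime $h,h'$ with $1\le h\le p^{T/2}$ and $|h\lambda-h'|<p^{-T/2}$. Genericity gives $h>p^k$. Modulo $1$, any $h$ consecutive terms of the progression lie within $1/h$ of the $h$ distinct points of a translate of $\frac1h\Z$. By (\ref{lip}) and (\ref{azuma}), the $(2/h)$-neighborhood of $Z/(pq)$ has measure $O(e^{-\gamma k})$ modulo $1$. Hence this pair spoils $O(p^Te^{-\gamma k})$ atoms. The total fraction spoiled is $O(T^2e^{-\gamma k})$, which is less than $1/T$.
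\end{proof}

\section{Pure rows in the true configuration}\label{sec_seed}

\begin{lemma}\label{seed}
For every $R$ there is a $K$ such that the following holds for all large $t$, all $t$-atoms $I\subset[1,p^2)$ and all rows $j$. There are a time $t'\in(t,t+K]$, a $t'$-atom $I'\subset I$, a color $c$, and $R$ consecutive rows within distance $K$ of $j$ that are $c$-pure on $I'$ in the true configuration.
\end{lemma}
\begin{proof}
Say that $w$ is \emph{$c$-anchored at $x$} if $P_w$ has an element $m$ of color $c$, the \emph{anchor}, with $\delta\le xw-m<2+\delta$. A site has at most one anchor. Wherever the rule holds, we have:
\begin{quote}
$(*)$ If each parent $w/d$ has an element $m_d$ of color $c$ with $\delta\le xw/d-m_d<3$, then $w$ is $c$-anchored at $x$.
\end{quote}
Indeed, the integer $e$ of color $c$ with $\delta\le xw-e<2+\delta$ satisfies $dm_d<e<d(m_d+3)$ for both $d$, because $(d-1)\delta\ge1$. So the last mark not exceeding $e$ is for $c$.

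An \emph{anchored square} of side $R'$ is a set of sites $\{wp^aq^i:0\le a,i\le R'\}$, all anchored at the same $x$ with the same color. It suffices to find, for each $R'$, such a square with $x$ in the left half of $I$, where $w$ is later than $t$ and its time and row are within $O_{R'}(1)$ of $t$ and $j$. To see this, note that the square contains the sites of two consecutive times $s-1,s$ in about $R'/3$ consecutive rows. By $(*)$, at later times these rows are anchored at \emph{every} point of $[x,x+p^{-s-1}/2]$, except that one row is lost per step. A bounded number of steps later, they are pure on an atom in the middle of this interval.

\medskip\noindent\textbf{Case $p\ge5$.} Consider any configuration on the sites $p^aq^i$ with $a,i\ge0$ that obeys the rule for $a,i\ge1$. Suppose that all sites of row $0$ are anchored with one color at an irrational $y$. We show that there are arbitrarily large anchored squares at $y$.

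We first show, by induction, that every row is eventually anchored with a constant color. Suppose row $i-1$ is eventually $c$-anchored, with anchors $k_a$. By $(*)$ we may assume that no late site of row $i$ is $c$-anchored. We must then show that only finitely many of its sites have no anchor. Call such sites \emph{void}, and consider only large $a$.

Let $y_a=p^aq^iy$ and $n_a=\lfloor y_a-\delta\rfloor$. The possible anchors are $n_a-1$ and $n_a$; let $e_a$ be the one of color $c$. As in $(*)$, we have $qk_a<e_a$, and all $q$-marks in $[qk_a,n_a]$ are for $c$. Since $e_a$ is not an anchor,
\begin{equation}\label{lastmark}
\text{the last mark not exceeding $e_a$ is a $p$-mark for $\bar c$, and it is larger than $qk_a$.}
\end{equation}
We have $pn_a+1\le n_{a+1}\le p(n_a+1)$. Call the step from $a$ to $a+1$ \emph{extreme} if $n_{a+1}=p(n_a+1)$. An extreme step multiplies $n_a+1-(y_a-\delta)\in(0,1]$ by $p$, so the steps cannot be extreme forever.

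Suppose site $a$ is void. Let $m\in\{n_a-2,n_a-3\}$ be its last element below $n_a$. Then $m+2$ is a mark, and there are two types.
\begin{itemize}
\item \emph{Type 1: $m$ has color $c$, or $m+2$ is a $q$-mark.} If $m$ has color $\bar c$ and $m+2=qk$, then $y_{a+1}/q>pk$, so $k_{a+1}\ge pk-1$ and $qk_{a+1}\ge p(m+2)-q>pm$. In either case, then, $pm$ is not the mark described in (\ref{lastmark}) at site $a+1$. That mark must be $p(n_a+1)=e_{a+1}=n_{a+1}$, so the step is extreme. The mark before it is for $c$, so site $a+1$ is void. It is again of type 1, since $n_{a+1}-2$ has color $c$ and $p\nmid n_{a+1}-1$. This would continue forever, so type 1 does not occur.
\item \emph{Type 2: $m+2=pk$, where $k$ is an element of color $c$ at site $a-1$.} If $n_a=pk+1$, then $n_{a-1}=k$ is an anchor of color $c$, which we excluded. So $n_a=pk$ and $n_{a-1}=k-1$. Thus the previous step is extreme, and site $a-1$ is void.
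\end{itemize}
Infinitely many void sites would therefore make all late steps extreme. This completes the induction.

Next, suppose rows $i-1$ and $i$ have different eventual colors $c$ and $\bar c$. Let $U=(2+\delta,3+\delta)$. For one parity of $a$, even integers have color $c$ at site $a$ of row $i-1$. For large $a$ of this parity, $y_a\notin U$ modulo $2pq$. Indeed, suppose $y_a\in G+U$ with $2pq\mid G$. Since $q\delta\le2+\delta$, the anchor $k_a$ is $G/q$. Then $G+1$ is an anchor of color $c$ in row $i$, a contradiction.

We now work in the circle $\R/2pq\Z$. Let $\Omega$ be the set of limit points of the sequence $p^{2a}y$. It is infinite. (Otherwise it consists of rationals, so $\|Qp^{2a}y\|\to0$ for some integer $Q\ge1$, which forces $y$ to be rational.) Let $\Sigma$ be the closed, nowhere dense set of points whose orbit under multiplication by $p^2$ avoids $U$. A change of color at row $i$ gives $q^i\Omega\subset\Sigma$ or $pq^i\Omega\subset\Sigma$. Suppose there is a change within every $R'$ rows. Then all the sets $q^i\Omega$ lie in the union of the preimages of $\Sigma$ under the multipliers $q^l,pq^l$ with $1\le l\le R'$. So the closure of $\bigcup_iq^i\Omega$ is nowhere dense. But it is infinite and invariant under $p^2$ and $q$, contrary to Furstenberg's theorem. Hence arbitrarily many consecutive rows have the same eventual color, and we obtain the squares.

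We return to the true configuration. For each full residue modulo $q$, fix a chain with an irrational limit, and use its translates for the other integers in the class. By Lemma~\ref{full}, for a site $w_0$ of row $j$ and time $t+O(1)$, there is a full $m\in\PP$ whose chain has its limit $y$ in the left half of $w_0I$. The above argument gives a square of side $R'$ anchored at $y/w_0$.

The offset of this square from $w_0$ can be bounded uniformly for large $m$. Otherwise, take a sequence $m\to\infty$, all congruent to some $m_0$ modulo $2q$, along which the least offset tends to infinity. Pass to a subsequence along which all the sets $\PP-(m-m_0)p^aq^i$, $a,i\ge0$, converge pointwise. The limit satisfies our hypotheses and has no anchored square of side $R'$, a contradiction.

\medskip\noindent\textbf{Case $p=3$, $q=5$.} Let $15\mid k$. If neither $5k-1$ nor $3k-1$ is in $\PP$, then $5k-2\in\PP$, and hence $15k-5,15k-3,15k-1\in\PP$. So one of $15k-1,5k-1,3k-1$ is an element $m\equiv-1\pmod{15}$ of $\PP$. The only option of $m-1$ is $m-2$, so $m-2\in\PP$. It follows that $3m-5,3m-3,3m-1\in\PP$.

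Take $w_0$ as before, with $15k$ well inside the left half of $w_0I$. Let $w$ be $w_0$, $w_0/3$ or $w_0/5$ in the three respective cases, and let $x=(m+\frac14)/w$. Say that the site $(a,i)=w3^a5^i$ \emph{has $l$} if $xw3^a5^i-l/4\in\PP$. Thus $(0,0)$ has $1$ and $(1,0)$ has $7$. For $a\ge0$ and $i\ge1$, the integer labeled $l$ is divisible by $d$ exactly when $l$ is, and the quotient is labeled $l/d$ at the parent. Hence:
\begin{itemize}
\item If $(a,i-1)$ has $1$, then $(a,i)$ has $1$, because label $5$ is a mark.
\item If $(a-1,i)$ has $7$, then $(a,i)$ has $17,9,1$, because label $21$ is a mark and label $9$ is not.
\item Suppose $a\ge1$, and $(a-1,i)$ and $(a-1,i-1)$ have $1$. Then $(a-1,i)$ does not have $5$ and $(a,i-1)$ does not have $3$, so label $15$ is not a mark at $(a,i)$. If moreover $(a,i-1)$ has $7$ or $(a-1,i)$ has $9$, then label $35$ or $27$ is a mark, and so $(a,i)$ has $23,15,7$.
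\end{itemize}
By induction, for $i\ge a\ge1$ the site $(a,i)$ has $7$ if $a$ is odd, and has $9$ and $1$ if $a$ is even. The integers labeled $7$ and $9$ are anchors, all of the same color. This gives squares of every size.
\end{proof}

\section{\boldmath An upper bound for $i$-Mark$(\{1\},\{p,q\})$}\label{sec_upper}

\begin{theorem}\label{upper}
Let $p,q$ be odd with $3\le p<q<2p$. There is a constant $C=C(p,q)$ such that, in the game $\imark(\{1\},\{p,q\})$ and for all large $N$,
\[
\#\{m\le N:\SG(m)\ge2\}\le\frac{N(\log\log N)^C}{\sqrt{\log N}}.
\]
\end{theorem}

Fix an integer $R$ much larger than $r+b$. We also take it so large that for every $g\ge R$, the choice $T=\lceil\log^2g\rceil$ is admissible in Lemma~\ref{steer}, gives $vk\ge2$, and makes walls at distance $g$ $T$-generic by (\ref{generic}).

A \emph{block} of color $c$ on a $t$-atom $I$ is a pair $(W,W')$ of active walls, where $W$ has upper color $c$ and $W'$ has lower color $c$, such that:
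\begin{enumerate}
\item[(i)] its \emph{length} $\ell=X'_t-X_t-2R$ is positive;
\item[(ii)] at each site of time $t-1$ or $t$, the true configuration $c$-dominates $W$ or $W'$ on $I$.
\end{enumerate}
Its \emph{core} is the interval $(X_t+R,X'_t-R)$. Blocks have three basic properties.

First, all rows within $R/2$ of the core are $c$-pure in the true configuration, since they are $c$-pure in both walls. So cores of opposite colors are more than $R/2$ apart.

Second, condition (ii) persists at time $t+1$. For each site of time $t+1$, one of the walls is $c$-pure at both parents. The true configuration then dominates the other wall at both parents, and Lemma~\ref{mono} applies. Thus the pair remains a block as long as its length stays positive.

Third, let $(W_1,W'_1)$ and $(W_2,W'_2)$ be blocks of color $c$ whose cores are disjoint, in this order, and at most $R/2$ apart. At each site of time $t-1$ or $t$, either $W'_1$ or $W_2$ is $c$-pure. So the blocks can be \emph{merged} into the block $(W_1,W'_2)$.

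\begin{proof}[Proof of Theorem~\ref{upper}]
Let $n$ be large, let $L=\sqrt n$ and $\Lambda=n^2$, and let $x$ be uniform in $[1,p^2)$. Starting with no blocks at a large constant time $t_0$, we maintain a family of blocks on the atom of $x$ up to time $n$. At each new time we carry over the previous pairs of walls, and then do the following.
\begin{enumerate}
\item Delete the pairs whose length is no longer positive.
\item Merge blocks whose cores are at most $R/2$ apart.
\item As long as $[0,\Lambda]$ contains $4R$ consecutive rows that are pure of one color and more than $R$ away from all cores, \emph{plant} a block there. Its walls are the fresh walls at the two ends of these rows, and its length is at least $R$.
\end{enumerate}
The cores are always disjoint, and by (\ref{lip}) they lie in $[-O(1),\Lambda+n+O(1)]$.

Let $\psi(\ell)=\ell^2/L$ for $\ell\le2L$, and $\psi(\ell)=4\ell-4L$ for $\ell\ge2L$. The sum of $\psi(\ell)$ over all blocks is always $O(\Lambda)$. Each length is a martingale and $\psi$ is convex, so carrying a block over does not decrease $\psi$ in expectation. If $\ell\le3L/2$, the expected gain is the expected squared increment of $\ell$, divided by $L$. Merging does not decrease the sum. A planting gains at least $R^2/L$, and a deletion loses at most $4b^2/L$.

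Let $A$ be the number of plantings, which is at least the total number of deletions and mergers. Let $V$ be the sum of all squared increments made by blocks of length at most $3L/2$. We have shown that
\begin{equation}\label{budget}
\E A+\E V=O(L\Lambda).
\end{equation}

\emph{There are few blocks.} At any time only $O(\Lambda/L)$ blocks are longer than $L$. Consider a block of length at most $L$ at a time $t\le n/2$. Follow its two walls for $\tau=\lceil2\log^2L\rceil$ steps, whether or not it stays in the family. By Lemma~\ref{steer}, with conditional probability at least $p^{-k}/2\ge(\log L)^{-C}$ their distance changes by at least $1$ between two specified times in this period. Martingale increments are orthogonal, so the expected sum of the $\tau$ squared increments is at least $(\log L)^{-C}$.

Sum this over all such blocks and times. Each term of $V$ is counted at most $\tau$ times, and each deletion or merger accounts for $O(\tau^2)$ more. By (\ref{budget}), the expected number of blocks of length at most $L$, summed over $t\le n/2$, is at most $L\Lambda(\log L)^C$.

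\emph{Few rows are far from the blocks.} Let $K$ be given by Lemma~\ref{seed} for $4R$ rows, and let $K'=(b+1)K+10R$. Call a row $j\in[K',\Lambda-K']$ \emph{far} at time $t$ if it is more than $K'$ away from all cores. With conditional probability at least $p^{-K}$, within $K$ steps there appear $4R$ consecutive pure rows of one color within distance $K$ of $j$. The ends of cores move at speed at most $b$, and mergers close only gaps of length at most $R/2$. So in this event some block is planted within $O(1)$ rows of $j$ during these $K$ steps. Each planting accounts for $O(1)$ pairs $(t,j)$. By (\ref{budget}), the expected number of far rows, summed over $t\le n/2$, is $O(L\Lambda)$.

The part of $[0,\Lambda]$ not covered by cores has length at most the number of far rows, plus $O(1)$ per block, plus $O(1)$. Averaging over time, we find a time $s\le n/2$ at which the expected number of blocks and the expected uncovered length are both at most $\eta\Lambda$, where $\eta=(\log n)^C/\sqrt n$.

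\emph{From time $s$ to time $n$.} Now modify the process by planting nothing after time $s$. From then on the number of blocks does not increase, and their total length is a submartingale. So at time $n$ the expected total length is at least $(1-\eta)\Lambda$, and the expected number of rows in $[0,\Lambda]$ outside all cores is $O(\eta\Lambda+n)=O(\eta\Lambda)$. Hence some fixed row $j$ lies in a core at time $n$ with probability $1-O(\eta)$.

Let $w$ be the site of time $n+1$ in row $j$. If $j$ lies in a core of color $c$, then $w$ and both its parents are $c$-pure. Let $m=\lfloor xw\rfloor$. If $m$ has color $c$, then $\SG(m)=0$. Otherwise all options of $m$ are in $\PP$, and $\SG(m)=1$. As $x$ ranges over $[1,p^2)$, the point $xw$ covers $[p^{n+2},p^{n+3})$. So this interval contains $O(\eta p^n)$ positions of value larger than $1$. Summing over $n$ proves the theorem.
\end{proof}

\section{\boldmath A lower bound for $i$-Mark$(\{1\},\{p,q\})$}\label{sec_lower}

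\begin{theorem}\label{lower}
Let $p,q$ be odd with $3\le p<q<2p$. There is a constant $C=C(p,q)$ such that, in the game $\imark(\{1\},\{p,q\})$ and for all large $N$,
\[
\#\{m\le N:\SG(m)=2\}\ge N\exp\bigl(-C\sqrt{\log N}\,\log\log\log N\bigr).
\]
\end{theorem}
\begin{proof}
Every position of value $3$ has an option of value $2$, and each position is an option of at most three others. So it suffices to count the values larger than $1$.

Call a site $w$ \emph{calm at $x$} if no such value occurs in $[xw-6q,xw]$. The values there then alternate, so the $P$-positions there have a single color. If $w$ and $w/d$ are both calm then their colors agree, because a multiple $dm$ of $d$ and its option $m$ have different values. Our plan is to keep two blocks of opposite colors alive, which forces a site between them not to be calm.

\emph{Creating the blocks.} Fix a large integer $i_0$, and then a much larger $t_0$. By Theorem~\ref{upper}, there is an $x_0\in[1,2]$ such that no value larger than $1$ occurs within distance $10q$ of $x_0w$ or of $\sqrt2x_0w$, for any site $w$ with row in $[0,4i_0]$ and time in $[t_0-2,t_0]$.

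There is a site $u=p^Aq^B$ with
\[
|u-\sqrt2|\le p^{-t_0},\qquad p^{t_0}\le B\le p^{O(t_0)},
\]
and with $A+B$ of either prescribed parity. Indeed, taking $B$ even, we need $(B/2)\log_pq$ to fall in a given interval of length $\zeta=\Theta(p^{-t_0})$ modulo $1$. Dirichlet's theorem and (\ref{baker}) give an $h\le1/\zeta$ with $\zeta^C\le\|h\log_pq\|<\zeta$, and a suitable multiple of $h$ will do.

On the $t_0$-atom of $x_0$, the rows $[0,4i_0]$ are pure of one color, and so are the rows $[B,B+4i_0]$. We choose the parity of $A+B$ so that these colors are opposite. Planting gives two blocks $(W_1,W_2)$ and $(W_3,W_4)$. The three gaps between consecutive walls are all at least $3i_0$.

\emph{Growing the blocks.} We continue to choose smaller atoms, according to a biased distribution $\mu$, in stages $i=i_0,i_0+1,\ldots$. In stage $i$ let $T=\lceil\log^2i\rceil$, with $k$ as in Lemma~\ref{steer}. The stage has six rounds, in which $W$ is $W_1,W_1,W_1,W_2,W_2,W_3$ in turn. In each round we make $T$ uniformly random steps. We then use $k$ steps to enter the atom provided by Lemma~\ref{steer}, or an arbitrary atom if there is none.

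Suppose that all three gaps are at least $i$ at the start of stage $i$. We check that the walls are pairwise $T$-generic throughout the stage. Each wall has moved $O(i\log^2i)$ rows so far, so (\ref{generic}) covers the pairs $(W_1,W_2)$ and $(W_3,W_4)$. For the other pairs, the ratios have the form $\lambda=u^{\pm1}p^aq^j$ with $|a|,|j|=O(i^2)$. Let $\lambda'$ be obtained from $\lambda$ by replacing $u$ with $\sqrt2$, and let $1\le h\le p^k$. Since $\lambda'$ is irrational, (\ref{baker}) applied to squares gives $\|h\lambda'\|\ge\exp(-O(k\log i))$. Also $|h\lambda-h\lambda'|=O(p^{k-t_0})$. This suffices unless $t_0=O(k\log i)$. In that case $\log B=O(k\log i)$. The number $h\lambda$ is not an integer, because the rows differ by at least $i/2$. So (\ref{baker}) gives $\|h\lambda\|\ge\exp(-O(k^2\log i))$, which also suffices. None of the implied constants depends on $i_0$ or $t_0$.

The random steps do not change the gaps in expectation. If all six rounds succeed, the remaining steps advance the four walls by $3vk,4vk,5vk,6vk$, each with error at most $6vk/50$. A round fails with probability at most $1/T$. So in stage $i$ each gap grows by at least $2$ in conditional expectation, and it changes by $O(\log^2i)$. By Azuma's inequality, the $\mu$-probability that $i$ is the first stage to start with a gap smaller than $i$ is at most $3\exp(-\Omega(i/\log^4i))$. Since $i_0$ is large, with $\mu$-probability at least $1/2$ this never happens.

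Each round multiplies the density of $\mu$ by at most $p^k$. So for every large $i$ there is a union of atoms, of Lebesgue measure at least $\exp(-O(i\log\log i))$, on which both blocks are alive at the start of stage $i$ and have length at least $i-2R$. This stage starts at time $O(i\log^2i)$.

\emph{Counting.} Given a large $n$, take $i=\lceil C\sqrt n\rceil$ with $C$ large. From then on let $x$ be uniform in its atom. The lengths are martingales with bounded increments, so by Kolmogorov's inequality both blocks survive until time $n$ with probability at least $1/2$. Whenever they do, some site with time in $[n-2,n]$ and row in $[0,B+4i_0+n]$ is not calm. There are $O(n)$ such sites. For each of them, one position of value larger than $1$ accounts for a set of $x$ of measure $O(p^{-n})$. Hence there are at least $p^n\exp(-O(\sqrt n\log\log n))$ such positions below $p^{n+3}$.
\end{proof}

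\begin{corollary}
Let $p,q$ be odd with $3\le p<q<2p$. In $\imark(\{1\},\{p,q\})$, the values $0$ and $1$ each have density $1/2$. The value $2$ occurs infinitely often, with unbounded gaps. The SG sequence is not automatic in any base.
\end{corollary}
\begin{proof}
The values $0$ and $1$ alternate between occurrences of larger values, so the first two claims follow from Theorems~\ref{upper} and~\ref{lower}.

For the third, recall that an automatic set of density zero has $O(N^{1-\varepsilon})$ elements up to $N$, for some $\varepsilon>0$ (see~\cite{cobham}). Indeed, every string of leading digits must have a continuation, of bounded length, after which the automaton can no longer accept. Otherwise the set would have positive upper density. The set of positions of value $2$ has density zero and $N^{1-o(1)}$ elements up to $N$, so it is not automatic.
\end{proof}

\section{Discussion}

Our two bounds do not match. By analogy with the voter model, we conjecture that for odd $p<q<2p$ the number of positions of value $2$ up to $N$ has order exactly $N/\sqrt{\log N}$. A proof would seem to require that distant walls move almost independently, which is much stronger than Lemma~\ref{steer}.

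We expect density zero for all multiplicatively independent odd $p,q$. For $q>2p$, however, the last step in the proof of Lemma~\ref{sharp} fails, and we cannot rule out that a wall splits into several walls. Games with three or more odd divisors also remain open.

\end{document}
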